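# Rank-2 Successive Convex Relaxation with Finitely Many Quadratic Constraints: The Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the subset of a compact convex set $C_0\subset R^n$ defined by $m$ quadratic inequalities. Kojima and Takeda proved that the Rank-2-SDP and Rank-2-SILP Models of successive convex relaxation reach an $\epsilon$-convex-relaxation of $F$ in $O(\epsilon^{-4}\ln(1/\epsilon))$ iterations. We prove that, when $m$ is finite, $c_n m^{n+1}\kappa^{3/2}(\ln\kappa)^{n+2}$ iterations suffice in both models. Here $\kappa=\max\{3,\nu_{\rm nl}\,{\rm diam}(C_0)^2/\epsilon\}$, $\nu_{\rm nl}$ measures the nonlinearity of the constraints, and $c_n$ is a nonexplicit constant depending only on $n$. No constraint qualification is needed, and $F$ may be empty. The exponent $3/2$ is optimal: one fixed system of three quadratic inequalities in $R^3$ requires $\Omega(\epsilon^{-3/2})$ iterations in both models.

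**Keywords:** Complexity, Nonconvex Quadratic Program, Convex Relaxation, Lift-and-Project Procedure, Martingale, Semialgebraic Function.

## 1 Introduction.

Consider the maximization of a linear function over
$$F=\{x\in C_0: p_i(x)\le 0\ (i=1,\dots,m)\},$$
where $C_0\subset R^n$ is nonempty, compact and convex, and $p_i$ is a quadratic function with quadratic part $x^TQ_ix$. Kojima and Tunçel [6, 7] extended the Lovász–Schrijver procedure [11] to this problem. Their methods produce compact convex sets $C_0\supset C_1\supset\cdots$ whose intersection is the convex hull c.hull$(F)$. In the *Rank-2 Models*, one multiplies the coordinate bounds of $C_0$ by the supporting inequalities of $C_k$ and adds these products to the constraints. The set $C_{k+1}$ is the semidefinite (SDP) or semi-infinite linear (SILP) relaxation of the enlarged system.

Kojima and Takeda [5] asked how many iterations are needed. Put
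$$F(\epsilon)=\{x\in C_0:p_i(x)\le\epsilon\ (i=1,\dots,m)\},\qquad \nu_{\rm nl}=\max_i\sum_{a,b}|(Q_i)_{ab}|.$$
They call $C_k$ an *$\epsilon$-convex-relaxation* if $F\subset C_k\subset\text{c.hull}(F(\epsilon))$. For small $\epsilon$ and ${\rm diam}(F)>0$, their Theorem 4.4 guarantees this in both Rank-2 Models once
$$k\ \ge\ \left(\frac{32\,\nu_{\rm lip}\,\nu_{\rm nl}\,{\rm diam}(C_0)^3}{\epsilon^2}\right)^2\ln\frac{8\,\nu_{\rm lip}\,{\rm diam}(C_0)^2}{\epsilon\,{\rm diam}(F)},\tag{1}$$
where $\nu_{\rm lip}$ is a common Lipschitz constant of the constraints on $C_0$. They also obtained the order $\epsilon^{-3}\ln(1/\epsilon)$ for a model with spherical inequalities, which requires nonconvex norm maximization and is not treated here. Tunçel and Xu [16] extended the analysis to discretized methods, with bounds within a factor of four of those in [5]. We know of no published improvement of the exponent in (1).

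This paper determines the exponent for finite systems. Let
$$\kappa=\max\{3,\ \nu_{\rm nl}\,{\rm diam}(C_0)^2/\epsilon\}.$$
The following results hold in both Rank-2 Models.

- An $\epsilon$-convex-relaxation is reached within $\lceil c_nm^{n+1}\kappa^{3/2}(\ln\kappa)^{n+2}\rceil$ iterations (Theorem 4.4). The quantities $\nu_{\rm lip}$ and ${\rm diam}(F)$ do not enter, and $C_0$ need not be semialgebraic.
- For every $N\ge1$ there is a system with $n=3$, $m=2N+1$, $\nu_{\rm nl}=3$ and ${\rm diam}(C_0)<9$ that needs more than $N\epsilon^{-3/2}/300$ iterations for every $\epsilon\le 1/(32N^2)$ (Theorem 5.2).

Bound (1) also covers infinitely many constraints and does not involve $n$. Ours is better as $\epsilon\to0$ for each finite system, but it is not polynomial in $n$. Some dependence on $m$ is unavoidable: with $N$ of order $\epsilon^{-1/2}$, the lower bound has order $\epsilon^{-2}$.

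The proof starts from the observation of Lovász and Schrijver [11] that a lifted matrix splits a point of $C_{k+1}$ into points of $C_k$. Repeated splitting gives a martingale, and we bound the time it can spend among infeasible points. Related exit times and games appear in work on minimum curvature flow [9, 3]. After scaling, the steps at a point with violation $\epsilon$ have variance at least of order $\epsilon^2$, which by itself suggests the exponent $2$. The new point is that, with finitely many constraints, such short steps must cross thin semialgebraic layers of width about $\sqrt\epsilon$. Up to logarithms, a bounded martingale accumulates only $O(\sqrt\epsilon)$ variance across these layers.

Section 3 proves the estimate on layers, Section 4 the upper bound, and Section 5 the lower bound.

## 2 Preliminaries.

### 2.1 Notation and Symbols.

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,\rho)$ for a closed ball, and $e_j$ for the coordinate vectors. For symmetric matrices, $A\bullet H={\rm tr}(AH)$ and $H[v]=v^THv$. If $H\succ0$, then $\|v\|_H=H[v]^{1/2}$. The support function of $C$ is $\alpha(d,C)=\max_{x\in C}d^Tx$. A $C^{1,1}$ function is one with a Lipschitz gradient.

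A *Lipschitz family* on $R^n$ is a set of functions $G_a:R^n\to R$ with a common Lipschitz constant, indexed by a semialgebraic set, such that $(a,x)\mapsto G_a(x)$ is semialgebraic.

The notation $f\lesssim g$ means that $f$ is at most a constant times $g$. The constant depends only on $n$ and the given family in Section 3, and only on $n$ in Section 4.

### 2.2 The Rank-2 Relaxation Methods.

Write the lifted variable as $X=xx^T+Y$. The two models of [5, Section 4] then read as follows.

**Algorithm 2.1.** Given $C_k\ne\emptyset$, let $C_{k+1}$ consist of the $x\in C_0$ for which some symmetric $Y$ satisfies
$$p_i(x)+Q_i\bullet Y\le0\quad(i=1,\dots,m),\tag{2}$$
$$\big(\alpha(d_0,C_0)-d_0^Tx\big)\big(\alpha(d,C_k)-d^Tx\big)+d^TYd_0\ge0\tag{3}$$
for all $d_0\in\{\pm e_1,\dots,\pm e_n\}$ and all unit vectors $d$. This is the Rank-2-SILP Model. The Rank-2-SDP Model also requires $Y\succeq0$. If $C_k=\emptyset$, let $C_{k+1}=\emptyset$.

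If $\nu_{\rm nl}=0$ or ${\rm diam}(C_0)=0$, then $C_1=F$. Otherwise we may rescale $x$ and the constraints, since the algorithm commutes with these operations. Until the end of Section 4 we therefore assume
$${\rm diam}(C_0)=\nu_{\rm nl}=1.$$
Then $\|Q_i\|\le1$, so for $x,z\in C_0$ and $\theta\in[0,1]$,
$$p_i((1-\theta)x+\theta z)\le(1-\theta)p_i(x)+\theta p_i(z)+\theta.\tag{4}$$

**Lemma 2.2.** *The sets $C_k$ are compact and convex, and $F\subset C_{k+1}\subset C_k$. For $x\in C_{k+1}$ there is a symmetric $Y$ satisfying (2) such that $x+\theta Ye_j\in C_k$ for all $j$ and all $|\theta|\le1$. Moreover, $p_i\le1$ on $C_1$.*

*Proof:* Use induction on $k$. The choice $Y=0$ gives $F\subset C_{k+1}$.

Let $x\in C_0$ and $Y$ satisfy (2) and (3). Add the inequalities (3) for $d_0=\pm e_j$, where $C_0$ has positive width in direction $e_j$. This gives $x\in C_k$. The first factor in (3) lies in $[0,1]$, so $\alpha(d,C_k)-d^Tx+d^TYd_0\ge0$ for all $d$. Hence $x-Yd_0\in C_k$ for every $d_0$, and convexity gives the assertion for $|\theta|\le1$.

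In particular $|Y_{ab}|\le1$, so (2) gives $p_i(x)\le1$. It also follows that $C_{k+1}$ is the projection of a compact convex set of pairs $(x,X)$. ∎

### 2.3 Known Results.

We use basic semialgebraic geometry freely [2]: quantifier elimination, semialgebraic selection, $C^1$ cell decomposition, and the uniform bound on the number of monotonicity intervals in a family of functions of one variable. We also need four further results.

**(K1) Covering by Lipschitz graphs.** Given $n$ and $d$, there are an integer $N_0$ and a Lipschitz family on $R^{n-1}$ with the following property. The real zero set of any nonzero polynomial of degree at most $d$ on $R^n$ is covered by at most $N_0$ graphs of members of this family, each in its own orthonormal coordinates.

This follows from the decomposition into L-regular cells with parameters [8, Section 1]; see also [17, Section 3.1]. A cell of dimension less than $n$ lies in the graph of one of its uniformly Lipschitz defining functions $\varphi$, which extends to the whole space by $\inf_z\{\varphi(z)+L\|\cdot-z\|\}$.

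**(K2) Lasry–Lions regularization** [10]. If $G$ is $L$-Lipschitz and $s>0$, then
$$x\mapsto\sup_y\inf_z\left\{G(z)+\frac{\|z-y\|^2}{4s}-\frac{\|y-x\|^2}{2s}\right\}$$
is $L$-Lipschitz, is $C^{1,1}$, and differs from $G$ by at most $L^2s$. By the formula, the regularizations of a Lipschitz family form a Lipschitz family.

**(K3) Cartwright's theorem** [4, Chapter 2]. Suppose $h(\zeta)=\sum a_j\zeta^j$ is holomorphic in the unit disc and *$p$-valent*, meaning that it takes each value at most $p$ times. Then $|h(\zeta)|\le c(p)\max_{0\le j\le p}|a_j|\,(1-|\zeta|)^{-2p}$.

**(K4) Self-concordant barriers** [14, Chapter 2], [13, Chapter 4]. Let $K\subset R^n$ be compact, convex and of positive dimension. Its relative interior carries a smooth convex function $b$ with positive definite Hessian (along the affine hull) and a minimizer $\bar x$. For $c,y$ in the relative interior, $x\in K$ and $\eta\in(0,1)$:

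- the set $\{z\in{\rm aff}K:\|z-c\|_{\nabla^2b(c)}<1\}$ lies in $K$;
- $b(y)\ge b(c)+\nabla b(c)^T(y-c)+\omega(\|y-c\|_{\nabla^2b(c)})$, where $\omega(t)=t-\ln(1+t)$;
- $b((1-\eta)x+\eta\bar x)\le b(\bar x)+\vartheta\ln(1/\eta)$, where $\vartheta=O(n)$.

## 3 An Occupation Inequality for Semialgebraic Functions.

This section supplies a tool, Corollary 3.4, which is the only part used later. Its ingredients are classical: the integration by parts behind Tanaka's formula, Remez-type inequalities derived from valence as in [15, 1], and derivative estimates in the spirit of Lipschitz stratifications [12].

Let $M\ge3$. A smooth field $A$ of positive semidefinite $n\times n$ matrices on $R^n$ is *$M$-admissible* if it vanishes outside $B(0,4)$, is $M$-Lipschitz, and satisfies
$$\int\Big|\sum_{a,b}\partial_a\partial_bA_{ab}\Big|\,dx\le1.$$
These conditions are invariant under orthogonal changes of coordinates, and they imply $\|A\|\le4M$. In Section 4, $A$ will be the smoothed covariance of the steps of a martingale.

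For $A\succeq0$ and symmetric $H$, put $\langle A,H\rangle_*=\inf\{A\bullet S:S\succeq H,\ S\succeq-H\}$. Then $|A\bullet H|\le\langle A,H\rangle_*$, with equality if $H\succeq0$. Adding the matrices $S$ shows that
$$|H[v]|\le\sum_l|H_l[v]|\ \text{ for all }v\quad\Longrightarrow\quad\langle A,H\rangle_*\le\sum_l\langle A,H_l\rangle_*.\tag{5}$$

For an admissible $A$ and a $C^{1,1}$ function $u$, define
$$J(u)=\int\langle A,\nabla^2u\rangle_*\,dx.$$
If $u$ is $L$-Lipschitz and $w\ge0$ is continuous and integrable on $R$, then
$$\int w(u)\,A[\nabla u]\,dx\le\|w\|_{L^1}\,(4L+J(u)).\tag{6}$$
To see this, choose $\theta$ with $\theta''=w$, $|\theta'|\le\|w\|_{L^1}$ and $\theta(u(0))=0$. Then
$$w(u)A[\nabla u]=A\bullet\nabla^2(\theta\circ u)-\theta'(u)\,A\bullet\nabla^2u,$$
and it suffices to integrate the first term by parts twice. In particular, for every $r>0$,
$$\frac1r\int_{|u|\le r}A[\nabla u]\,dx\le3\,(4L+J(u)).\tag{7}$$

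**Lemma 3.1.** *Let $h$ be holomorphic in the unit disc and either constant or $p$-valent. Let $s_0,\dots,s_p\in[-1/2,1/2]$ have mutual distances at least $\gamma>0$. Then*
$$|h(0)|+|h'(0)|+|h''(0)|\le c(p,\gamma)\max_i|h(s_i)|.$$

*Proof:* We may assume that $h$ is $p$-valent and $\max_{j\le p}|a_j|=1$. By (K3), these functions form a normal family on which the left side is bounded. Suppose $\max_i|h(s_i)|\to0$ along a sequence of functions and points. A subsequence converges to a nonzero holomorphic function with $p+1$ distinct zeros. By Hurwitz's theorem, this contradicts $p$-valence. ∎

**Lemma 3.2.** *For each Lipschitz family there are constants $d,p,c>0$ with the following property. To each member $G$ there corresponds the real zero set $X$ of a nonzero polynomial of degree at most $d$ such that, whenever $B(x,\rho)\cap X=\emptyset$:*

*(i) $G$ extends holomorphically to the open complex ball of radius $c\rho$ about $x$;*

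*(ii) on the intersection of this ball with a complex line through $x$, every linear combination of $1$, $G$ and the derivatives of $G$ of orders one and two is constant or $p$-valent.*

*Proof:* There is a nonzero square-free polynomial $P(x,\zeta)$ of bounded degree with $P(x,G(x))\equiv0$. The resultant $\Delta(x)$ of $P$ and $\partial_\zeta P$ with respect to $\zeta$ is a nonzero polynomial. Let $X$ be the zero set of the product of all derivatives of $\Delta$ that are not identically zero, including $\Delta$ itself.

Let $f$ be one of these derivatives, with $\partial_jf\not\equiv0$. Neither $f$ nor $\partial_jf$ vanishes on the segment $x+[-\rho,\rho]e_j$. So $|f|$ decreases away from $x$ along one half of the segment. By the equivalence of norms on polynomials of bounded degree,
$$|f(x)|\ge\int_{\text{that half}}|\partial_jf|\gtrsim\rho\,|\partial_jf(x)|.$$
Hence $\rho^{|\beta|}|\partial^\beta\Delta(x)|\lesssim|\Delta(x)|$ for every multi-index $\beta$. By Taylor's formula, $\Delta$ has no zero in a complex ball of radius $c\rho$ about $x$. On that ball the roots of $P$ are holomorphic and pairwise distinct. By continuity, $G$ agrees with one of them at the real points. This proves (i).

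By implicit differentiation, a combination $h$ as in (ii) has the form $P_1(\cdot,G)/\partial_\zeta P(\cdot,G)^3$, where $P_1$ has bounded degree. Along a line, the graph of $G$ lies on an irreducible plane curve of bounded degree. By Bézout's theorem, an equation $h=a$ either holds identically or has boundedly many solutions. ∎

**Lemma 3.3.** *In a Lipschitz family of $C^{1,1}$ functions on $R^n$, every member $G$ satisfies $J(G)\lesssim(\ln M)^n$ for every $M$-admissible $A$. No common bound on the second derivatives is assumed.*

*Proof:* We use induction on $n$. Put $\delta=1/M$ and $\Lambda=(\ln M)^{n-1}$.

(i) *Functions of fewer variables.* Write $x=(x',x_n)$. If $u(x')$ belongs to a Lipschitz family of $C^{1,1}$ functions on $R^{n-1}$, then
$$J(u)\lesssim\Lambda.\tag{8}$$
For $n=1$, $u$ is constant. For $n>1$, let $A'(x')$ be the integral over $x_n$ of the leading $(n-1)\times(n-1)$ block of $A$. This field is $8M$-admissible. Padding the matrices $S$ with zeros gives $\int\langle A,\nabla^2u\rangle_*\,dx_n\le\langle A',\nabla^2u\rangle_*$, so (8) follows from the induction hypothesis.

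(ii) *Adapted coordinates.* Take $X$ from Lemma 3.2. By (K1) and (K2), there are boundedly many functions $y_l$ with
$$X\subset\bigcup_l\{|y_l|\le\delta/2\}.$$
In suitable orthonormal coordinates each has the form $y=x_n-\varphi(x')$, with $\varphi$ in a fixed Lipschitz family of $C^{1,1}$ functions. Add a coordinate function to the list, so that $\min_l|y_l|\le4$ on $B(0,4)$. It suffices to fix one $y=y_l$ and bound the contributions to $J(G)$ of the two sets
$$\Omega_1=\{x\in B(0,4):|y|\le\delta\},\qquad\Omega_2=\{x\in B(0,4):\delta<|y|=\min_l|y_l|\}.$$

Define
$$G_s(x')=G(x',\varphi(x')+s),\qquad u_s=G_s-G_0,\qquad Tv'=(v',\nabla\varphi^Tv').$$
Including $s$ and the coordinate system among the parameters, we see that (8) applies to $\varphi$, $G_s$ and $u_s$. Also $J(y)=J(\varphi)$ and $|u_s|\lesssim|s|$.

Put $H=\nabla^2G(x)$. Every $v=(v',v_n)$ equals $Tv'+(\nabla y^Tv)e_n$, so
$$H[v]=H[Tv']+2(\nabla y^Tv)\,e_n^THTv'+(\nabla y^Tv)^2H_{nn}.\tag{9}$$

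(iii) *The set $\Omega_1$.* Use the volume-preserving coordinates $(x',t)$ with $t=y(x)$. The components of $\nabla G(x',\varphi(x')+t)$ are Lipschitz, uniformly bounded, and belong to a fixed semialgebraic family. Their total variation on every coordinate line is therefore uniformly bounded. The derivative of this vector in $x'$ is $HT$, and the derivative of its last component in $t$ is $H_{nn}$. Hence
$$\int_{\Omega_1}\|HT\|\,dx\lesssim\delta,\qquad\int|H_{nn}|\,dt\lesssim1\ \text{ for almost every }x'.$$
Since $\nabla y$ does not depend on $t$, the function $A[\nabla y]$ is $O(M)$-Lipschitz in $t$. Its maximum over $|t|\le\delta$ thus exceeds its mean by $O(M\delta)$.

By (9), $|H[v]|\lesssim\|HT\|\|v\|^2+|H_{nn}|(\nabla y^Tv)^2$. Using (5) and (7), we obtain
$$\int_{\Omega_1}\langle A,H\rangle_*\,dx\lesssim M\delta+\frac1\delta\int_{|y|\le\delta}A[\nabla y]\,dx\lesssim\Lambda.$$

(iv) *The set $\Omega_2$.* Let $x\in\Omega_2$ be such that $\varphi$ is twice differentiable at $x'$. Put $t=y(x)$ and $\rho=|t|$. The $y_l$ are uniformly Lipschitz, so ${\rm dist}(x,X)\gtrsim\rho$. Thus Lemma 3.2 applies along the line $x(s)=(x',\varphi(x')+s)$ for complex $s$ with $|s-t|<c_1\rho$, where $c_1\le1$ is a constant.

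For a small constant $\gamma>0$, let $\Sigma$ be the set of numbers $\pm(1+\gamma)^j$, with $j$ an integer, whose modulus lies in $[\delta/2,8]$. Then $|\Sigma|\lesssim\ln M$. Moreover, $\Sigma$ contains points $s_0,\dots,s_p$ within $c_1\rho/2$ of $t$ whose mutual distances are $\gtrsim\rho$. Apply Lemma 3.1, after rescaling, to the three functions
$$G(x(s))-G(x),\qquad\nabla G(x(s))^TTv'-\nabla G_0(x')^Tv',\qquad\nabla^2G(x(s))[Tv'].$$
For real $s$, the second equals $\nabla u_s^Tv'$ and the third equals $\nabla^2G_s[v']-\partial_nG(x(s))\nabla^2\varphi[v']$. We obtain, in turn,
$$|H_{nn}|\lesssim\frac1\rho,\qquad|e_n^THTv'|\lesssim\frac1\rho\sum_i|\nabla u_{s_i}^Tv'|,$$
$$|H[Tv']|\lesssim|\nabla^2\varphi[v']|+\sum_i|\nabla^2G_{s_i}[v']|.$$
Insert these in (9), using $2|ab|\le a^2+b^2$ and $\rho/2\le|s_i|\le2\rho$. For all $v$,
$$|H[v]|\lesssim\sum_{s\in\Sigma}\left(|\nabla^2\varphi[v']|+|\nabla^2G_s[v']|+\frac{(\nabla u_s^Tv')^2}{|s|}+\mathbf 1_{\{|y|\le2|s|\}}\frac{(\nabla y^Tv)^2}{|s|}\right).$$
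Apply (5) and integrate. For each $s$, the first two terms contribute $O(\Lambda)$ by (8). The last two contribute $O(\Lambda)$ by (7) and (8), because $|u_s|\lesssim|s|$. The total is $O(\Lambda\ln M)$. ∎

**Corollary 3.4.** *Let $G$ belong to a Lipschitz family on $R^n$, let $A$ be $M$-admissible, and let $w\ge0$ be continuous and integrable. Then*
$$\int w(G)\,A[\nabla G]\,dx\lesssim\|w\|_{L^1}(\ln M)^n.$$

*Proof:* By (6) and Lemma 3.3, the bound holds for the regularizations of $G$ in (K2). The integral equals $\int A[\nabla(f\circ G)]\,dx$, where $f'=\sqrt w$. As the regularization parameter tends to zero, the compositions with $f$ converge uniformly on $B(0,4)$ with bounded gradients. Their gradients therefore converge weakly in $L^2$, and the integral is weakly lower semicontinuous. ∎

## 4 The Rank-2 Models.

The argument uses the iterates only through Lemma 2.2, so it covers both models.

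### 4.1 The Proximal Map of the Constraint Violation.

Let $q_1,\dots,q_m$ be any quadratic functions whose matrices $Q_i$ satisfy $\|Q_i\|\le1$. For a probability vector $\lambda$, write $q_\lambda=\sum\lambda_iq_i$ and $Q_\lambda=\sum\lambda_iQ_i$. Define
$$g=\max_iq_i,\qquad z(x)=\mathop{\rm argmin}_{z\in R^n}\{g(z)+2\|z-x\|^2\},\qquad u(x)=x-z(x).$$
Up to a constant, the objective is the convex function $g(z)+\|z\|^2$ plus $\|z-2x\|^2$. Proximal maps are nonexpansive, so $z$ is 2-Lipschitz and $u$ is 3-Lipschitz. Let $U$ be the Jacobian matrix of $u$.

The finiteness of the system enters through the next lemma.

**Lemma 4.1.** *(i) For almost every $x$ there is a probability vector $\lambda$ such that*
$$q_\lambda(z(x))=g(z(x)),\qquad\nabla q_\lambda(z(x))=4u(x),\tag{10}$$
$$|Q_\lambda\bullet Y|\le7\sum_j\|U(x)Ye_j\|\quad\text{for all symmetric }Y.\tag{11}$$

*(ii) Let $\psi>0$ and $W=\psi^{3/2}(\psi+\|u\|^2)^{-2}\,U^TU$. For every $M$-admissible $A$,*
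$$\int A\bullet W\,dx\lesssim m^{n+1}(\ln M)^n.$$

*Proof:* (i) The optimality condition for $z(x)$ gives a $\lambda$ that satisfies (10) and is supported on the indices active at $z(x)$. Choose it semialgebraically in $x$. Near almost every point, $z$ and $\lambda$ are $C^1$ and the active set is constant. Let $Z=I-U$ be the Jacobian of $z$ at such a point. Differentiating (10) gives
$$2Q_\lambda Z+\sum_i\nabla q_i(z)\nabla\lambda_i^T=4U.$$
For every active $i$, the vector $Z^T\nabla q_i(z)$ equals $\nabla(g\circ z)$. Also $\sum_i\nabla\lambda_i=0$. Multiplying on the left by $Z^T$ therefore yields $Z^TQ_\lambda Z=2Z^TU$. Consequently
$$Q_\lambda=2Z^TU+U^TQ_\lambda+Z^TQ_\lambda U,$$
$$Q_\lambda\bullet Y={\rm tr}\big((2Z^T+Q_\lambda+Z^TQ_\lambda)\,UY\big).$$
The matrix in the inner parentheses has norm at most $7$. This proves (11).

(ii) For a nonempty index set $\mathcal I$, let $u^{\mathcal I}$ be the map $u$ of the subsystem $\{q_i:i\in\mathcal I\}$. By Carathéodory's theorem, (10) holds at each $x$ with a multiplier whose support $\mathcal I$ has at most $n+1$ elements. Then $u(x)=u^{\mathcal I}(x)$. The Jacobians of two Lipschitz maps agree almost everywhere on the set where the maps agree. With $w(t)=\psi^{3/2}(\psi+t^2)^{-2}$, it follows that, almost everywhere,
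$$W\preceq\sum_{1\le|\mathcal I|\le n+1}\ \sum_{a=1}^nw(u_a^{\mathcal I})\,\nabla u_a^{\mathcal I}(\nabla u_a^{\mathcal I})^T.$$
There are at most $m^{n+1}$ sets $\mathcal I$. All the $u_a^{\mathcal I}$ belong to one Lipschitz family that depends only on $n$, parametrized by $a$ and the coefficients of $n+1$ quadratic functions. Since $\|w\|_{L^1}=\pi/2$, Corollary 3.4 completes the proof. ∎

### 4.2 Random Walks in an Ellipsoid.

Let $q_i$ and $Q_i$ be as in Section 4.1. Let $H\succeq I$, $c\in R^n$ and $\psi>0$, and assume that
$$\max_iq_i(y)\ge\psi\quad\text{whenever }\|y-c\|_H<1.\tag{12}$$
A *phase* is a random walk $y^0=c,y^1,\dots,y^\tau$, with a bounded stopping time $\tau$, that obeys the following rules at each time $t<\tau$.

- The point $y^t$ satisfies $\|y^t-c\|_H\le1/2$.
- A symmetric matrix $Y_t$, determined by the past, satisfies $q_i(y^t)+Q_i\bullet Y_t\le0$ for all $i$.
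- The next point is $y^t\pm d_{tj}$, where the sign and $j$ are chosen uniformly and independently of the past. Here $d_{tj}$ is $Y_te_j$, shortened to $H$-norm $\psi^{3/4}$ if it is longer.

**Lemma 4.2.** *There is $\psi_0(n)>0$ such that, for $\psi\le\psi_0(n)$, every phase satisfies*
$$\mathbb E\,\tau\lesssim m^{n+1}\psi^{-3/2}(\ln(1/\psi))^n.$$

*Proof:* Take $c=0$. All comparisons between different powers of $\psi$ below hold once $\psi_0(n)$ is small enough. The walk is a martingale with $\|y^t\|_H<1$.

Call a time $t<\tau$ *long* if some column of $Y_t$ is shortened, and *short* otherwise. At a long time, the conditional mean of the squared $H$-norm of the step is at least $\psi^{3/2}/n$. Since $\mathbb E\|y^\tau\|_H^2\le1$, the expected number of long times is at most $n\psi^{-3/2}$. We count the short times in three steps.

(i) *Widening the ellipsoid.* Put $\mu=4\psi^{1/3}$ and
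$$S=I+\mu H^{1/2},\qquad x^t=Sy^t,\qquad v_{tj}=Sd_{tj},\qquad\tilde q_i(x)=q_i(S^{-1}x).$$
Then $\|x^t\|\le2$ and $\|v_{tj}\|\le2\psi^{3/4}$. The matrices $\tilde Q_i=S^{-1}Q_iS^{-1}$ have norm at most $1$. Form $g,z,u,U,W$ from the functions $\tilde q_i$. Since $\|H^{1/2}S^{-1}\|<1/\mu$, (12) gives
$$g\ge\psi\ \text{ on }B(x^t,2\psi^{1/3})\qquad(t<\tau).\tag{13}$$

Fix a short time and drop the index $t$. We have
$$\|v_j-Ye_j\|=\mu\|Ye_j\|_H\le4\psi^{13/12}\le\frac{\psi}{84n}.\tag{14}$$
The same bound holds for $(I-S^{-1})Ye_j=S^{-1}(v_j-Ye_j)$. Now
$$Q_i-\tilde Q_i=(I-S^{-1})Q_i+S^{-1}Q_i(I-S^{-1}),$$
so $|(Q_i-\tilde Q_i)\bullet Y|\le2\sum_j\|(I-S^{-1})Ye_j\|$. Hence
$$\tilde q_i(x)+\tilde Q_i\bullet Y\le\psi/4\qquad(i=1,\dots,m).\tag{15}$$
Also $g(x)=\max_iq_i(y)\le\sum_j\|Ye_j\|\le n\psi^{3/4}$.

(ii) *The contribution of a short time.* Put $r=(\psi/8)^{1/2}$. We claim that
$$\sum_jW(\xi)[v_j]\ge\frac{\psi^{3/2}}{784\,n}\quad\text{for almost every }\xi\in B(x,r).\tag{16}$$

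The convex objective defining $z(x)$ is at most $n\psi^{3/4}$ at $x$. By (13), it exceeds $2\psi^{2/3}>n\psi^{3/4}$ on the sphere of radius $\psi^{1/3}$ about $x$. Thus $\|z(x)-x\|\le\psi^{1/3}$. For $\xi\in B(x,r)$ we get $\|z(\xi)-x\|\le\psi^{1/3}+2r\le2\psi^{1/3}$, and so $g(z(\xi))\ge\psi$.

Take $\lambda$ from Lemma 4.1(i) at $\xi$. Write $u=u(\xi)$ and $e=x-\xi$, so that $x-z(\xi)=u+e$. Expanding $\tilde q_\lambda$ about $z(\xi)$ and using (10),
$$\tilde q_\lambda(x)\ge\psi+4u^T(u+e)-\|u+e\|^2\ge\psi+2\|u\|^2-2\|e\|^2\ge\tfrac34\psi+2\|u\|^2.$$
By (15), $-\tilde Q_\lambda\bullet Y\ge(\psi+\|u\|^2)/2$. Then (11), (14) and $\|U\|\le3$ give
$$\sum_j\|U(\xi)v_j\|\ge\frac{\psi+\|u\|^2}{14}-\frac\psi{28}\ge\frac{\psi+\|u\|^2}{28}.$$
The Cauchy–Schwarz inequality yields (16).

(iii) *Summing over time.* Choose a smooth probability density $\chi$ supported in $B(0,3r)$, with $\chi\gtrsim r^{-n}$ on $B(0,2r)$ and $\|\nabla\chi\|\lesssim r^{-n-1}$. Summing over all times, long and short, define
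$$A(\xi)=\frac1{4n}\,\mathbb E\sum_{t<\tau}\sum_jv_{tj}v_{tj}^T\int_{-1}^1(1-|s|)\,\chi(\xi-x^t-sv_{tj})\,ds.$$
This field is smooth, positive semidefinite and supported in $B(0,4)$. Because $\int_{-1}^1(1-|s|)f''(s)\,ds=f(1)+f(-1)-2f(0)$, its double divergence telescopes:
$$\sum_{a,b}\partial_a\partial_bA_{ab}(\xi)=\tfrac12\,\mathbb E\big(\chi(\xi-x^\tau)-\chi(\xi)\big).$$
The right side has $L^1$ norm at most $1$. Moreover,
$$\frac1{4n}\,\mathbb E\sum_{t<\tau}\sum_j\|v_{tj}\|^2=\tfrac14\,\mathbb E\|x^\tau\|^2\le1.$$
So $A$ is $M$-admissible with $M\lesssim r^{-n-1}$. Lemma 4.1(ii) gives
$$\int A\bullet W\,d\xi\lesssim m^{n+1}(\ln(1/\psi))^n.$$

On the other hand, $\|v_{tj}\|\le r$, so $\chi(\xi-x^t-sv_{tj})\gtrsim r^{-n}$ for $\xi\in B(x^t,r)$ and $|s|\le1$. By (16) and $W\succeq0$, the same integral is $\gtrsim\psi^{3/2}$ times the expected number of short times. ∎

### 4.3 Complexity Analysis.

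Let $\epsilon_0=\min\{1/3,\psi_0(n)\}$.

**Lemma 4.3.** *For $0<\epsilon\le\epsilon_0$ there is a positive integer*
$$T\lesssim m^{n+1}\epsilon^{-3/2}(\ln(1/\epsilon))^{n+1}$$
*with the following property. Let $k\ge1$ and $h>0$, and let $\ell$ be an affine function with $\ell\le0$ on $F(\epsilon/2)$ and $\ell\le h$ on $C_k$. Then $\ell\le5h/6$ on $C_{k+T}$.*

*Proof:* Suppose that $T\ge1$ and that some $x^0\in C_{k+T}$ has $\ell(x^0)>5h/6$. We show that $T$ is then at most a constant times the stated quantity.

(i) *The ellipsoids.* Put $K=\{x\in C_k:\ell(x)\ge0\}$. It has the same affine hull as $C_k$, and its points with $\ell>0$ are dense in it. Hence $\max_ip_i\ge\epsilon/2$ on $K$.

Every matrix $Y$ supplied by Lemma 2.2 at a later iterate has its columns in the direction space $V$ of ${\rm aff}K$. In particular $V\ne\{0\}$, since otherwise $x^0\in F$.

Take $b$ and $\bar x$ from (K4). For $c$ in the relative interior of $K$, let $H_c$ equal $\nabla^2b(c)$ on $V$ and the identity on $V^\perp$. Since ${\rm diam}(K)\le1$, the first property in (K4) gives $H_c\succeq I$. Let $\pi$ be the orthogonal projection onto ${\rm aff}K$, and put
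$$\psi=\epsilon/4,\qquad\eta=\epsilon/8,\qquad q_i=p_i\circ\pi-\psi.$$
Then (12) holds for every such $c$ with $H=H_c$. The matrix of $q_i$ has norm at most $1$, and it has the same inner product as $Q_i$ with any symmetric matrix whose columns lie in $V$.

If $x\in K$ and $Y$ satisfy (2), then (4) and $p_i(\bar x)\le1$ give
$$q_i((1-\eta)x+\eta\bar x)+Q_i\bullet(1-\eta)Y\le2\eta-\psi=0.\tag{17}$$

(ii) *The walk.* We construct points $x^t\in K\cap C_{k+T-t}$ and put $y^t=(1-\eta)x^t+\eta\bar x$. We also keep a center $c$, initially $y^0$. The walk stops at the first time $\sigma$ at which $t=T$ or $\ell(x^t)\le2h/3$.

For $t<\sigma$, take $Y$ from Lemma 2.2 at $x^t\in C_{k+T-t}$, and choose $j$ and a sign uniformly. Let $\theta\in(0,1]$ be the largest number with $\|\theta(1-\eta)Ye_j\|_{H_c}\le\psi^{3/4}$, and set
$$x^{t+1}=x^t\pm\theta Ye_j.$$
Both candidates lie in $C_{k+T-t-1}\subset C_k$. Each has $\ell\le h$, and their midpoint has $\ell>2h/3$. So each has $\ell>h/3$ and lies in $K$. If $\|y^{t+1}-c\|_{H_c}>1/2$, replace $c$ by $y^{t+1}$.

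The nonnegative martingale $h-\ell(x^t)$ starts below $h/6$, so it reaches $h/3$ with probability at most $1/2$. Therefore
$$\mathbb E\,\sigma\ge T/2.$$

(iii) *The number of phases.* Let $P$ be the number of changes of center, and let $c_t$ be the center at time $t$. Apply the second property in (K4) to each stretch with a fixed center, and add:
$$b(y^\sigma)-b(y^0)\ge\sum_{t<\sigma}\nabla b(c_t)^T(y^{t+1}-y^t)+\omega(1/2)\,P.$$
The sum has mean zero. The left side is at most $\vartheta\ln(1/\eta)$ by the third property in (K4). Hence $\mathbb E P\lesssim\ln(1/\epsilon)$.

By (17), each stretch, conditioned on the history at its start, is a phase with $Y_t=(1-\eta)Y$. Lemma 4.2 now gives
$$T/2\le\mathbb E\,\sigma\lesssim(1+\mathbb EP)\,m^{n+1}\epsilon^{-3/2}(\ln(1/\epsilon))^n,$$
which is the required bound. ∎

We state the main theorem without the normalization of Section 2.2.

**Theorem 4.4.** *For each $n$ there is a constant $c_n$ with the following property. Let $C_0\subset R^n$ be nonempty, compact and convex, let $F\subset C_0$ be defined by $m$ quadratic inequalities with $1\le m<\infty$, and let $\epsilon>0$. Define*
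$$\kappa=\max\left\{3,\ \frac{\nu_{\rm nl}\,{\rm diam}(C_0)^2}{\epsilon}\right\},\qquad k^*=\left\lceil c_n\,m^{n+1}\kappa^{3/2}(\ln\kappa)^{n+2}\right\rceil.$$
*In both the Rank-2-SDP and the Rank-2-SILP Model, $F\subset C_k\subset{\rm c.hull}(F(\epsilon))$ for all $k\ge k^*$.*

In particular, if $F(\epsilon)=\emptyset$, both models detect infeasibility within $k^*$ iterations.

*Proof of Theorem 4.4:* The normalization leaves $\kappa$ unchanged. Replacing $\epsilon$ by $\min\{\epsilon,\epsilon_0\}$ affects only $c_n$. So assume $\epsilon=1/\kappa\le\epsilon_0$, and take $T$ from Lemma 4.3.

If $F(\epsilon/2)=\emptyset$, the lemma with $\ell\equiv h=1$ gives $C_{1+T}=\emptyset$.

Otherwise put
$$E=\text{c.hull}(F(\epsilon/2)),\qquad E'=\text{c.hull}(E\cup C_1),\qquad\theta=\epsilon/4.$$
Let $j$ be the least integer with $(5/6)^j\le\theta$. For a unit vector $d$, the function $\ell(x)=d^Tx-\alpha(d,E)$ is at most $h=\alpha(d,E')-\alpha(d,E)\ge0$ on $C_1$. Applying Lemma 4.3 $j$ times gives $\ell\le\theta h$ on $C_{1+jT}$; this is trivial if $h=0$. Since $d$ is arbitrary,
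$$C_{1+jT}\subset(1-\theta)E+\theta E'.$$
The right side is the convex hull of the points $(1-\theta)x+\theta z$ with $x\in F(\epsilon/2)$ and $z\in F(\epsilon/2)\cup C_1$. By (4) and Lemma 2.2, each such point satisfies $p_i\le\epsilon/2+2\theta=\epsilon$, and so lies in $F(\epsilon)$. Finally, $j\lesssim\ln\kappa$, so $1+jT\le k^*$ for a suitable $c_n$. ∎

## 5 A Lower Bound.

Fix $N\ge1$ and put $a_i=i/N$ for $i=1,\dots,N$. In the variables $x=(s,w,y)$, let
$$C_0=\{(s,w,y):0\le w\le1/(4N),\ -1\le y\le3-|s|\}.$$
Define $F$ by the $2N+1$ inequalities
$$\left.\begin{aligned}(s+3)(a_1-w-s)&\le0,\\(s-a_i-w)(a_{i+1}-w-s)&\le0\quad(1\le i<N),\\(s-a_N-w)(3-s)&\le0,\end{aligned}\right\}\tag{18}$$
$$y+2w^2-(s-a_i)^2\le0\quad(1\le i\le N).\tag{19}$$
Here $\nu_{\rm nl}=3$ and $8\le{\rm diam}(C_0)<9$.

Call the intervals $[a_i-w,a_i+w]$ *windows*, and call the $N+1$ components of their complement in $(-3,3)$ *gaps*. Each inequality in (18) excludes one gap.

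**Lemma 5.1.** *If $0<\epsilon\le1/(32N^2)$, then $y\le2\epsilon$ on $F(\epsilon)$.*

*Proof:* If $|s|\ge3$, then $y\le0$. If $s$ lies in a window, the relaxed form of (19) gives $y\le\epsilon$.

Otherwise $s$ lies in a gap of length $L\ge1/(2N)$, at distance $r$ from its nearer end. The relaxed form of (18) gives $rL/2\le\epsilon$. If that end is $\pm3$, then $L\ge1$ and $y\le3-|s|\le r\le2\epsilon$. If it is the end of a window, then $r\le4N\epsilon$ and
$$y\le\epsilon-2w^2+(w+r)^2\le\epsilon+2r^2\le2\epsilon.\qquad∎$$

**Theorem 5.2.** *For this system, in both Rank-2 Models, $C_k\not\subset{\rm c.hull}(F(\epsilon))$ whenever*
$$0<\epsilon\le\frac1{32N^2}\qquad\text{and}\qquad k\le\frac{N}{300\,\epsilon^{3/2}}.$$

The system does not depend on $\epsilon$. The case $N=1$ thus shows that the exponent in Theorem 4.4 cannot be lowered, even if the constant is allowed to depend on the instance.

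*Proof of Theorem 5.2:* Fix $w=\sqrt\epsilon$. The windows are then disjoint and lie in $(0,5/4]$. Let $\rho$ be the uniform probability density on their union, where it has the value $1/(2N\sqrt\epsilon)$. For $|s|\le3$, define
$$f(s)=\frac16\int(3+\min\{s,r\})(3-\max\{s,r\})\,\rho(r)\,dr.$$
Then $f''=-\rho$ and $f(\pm3)=0$. Thus $f$ is concave and $C^{1,1}$, and it is affine on each gap. The formula gives
$$|f'|\le1,\qquad0\le f\le\tfrac32,\qquad f(0)\ge\tfrac78,\qquad f\ge\tfrac16\ \text{ on }[-2,2].$$

Put $\gamma=182\,\epsilon^{3/2}/N$ and $\beta_k=6\epsilon(1+\gamma)^{-k}$. We prove by induction that
$$R_k=\{(s,\sqrt\epsilon,y):|s|\le3,\ 0\le y\le\beta_kf(s)\}\subset C_k.$$
This holds for $k=0$, since $f(s)\le3-|s|$ and $\beta_0\le1$.

The set $R_{k+1}$ is the convex hull of the two points $(\pm3,\sqrt\epsilon,0)\in F$ and the points $x=(s,\sqrt\epsilon,\beta_{k+1}f(s))$ with $s$ in a window. Fix such an $x$. It lies in $R_k\subset C_k$. Let
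$$v=(1,0,\beta_{k+1}f'(s)),\qquad Y=11\epsilon\,vv^T\succeq0.$$
Every constraint has $Q_i\bullet Y=-11\epsilon$. At $x$, the left sides of (18) are nonpositive, and those of (19) are at most $9\epsilon+2\epsilon$. So (2) holds.

For $d_0=\pm e_2$ we have $Yd_0=0$, and (3) follows from $x\in C_k$. For $d_0=\pm e_1,\pm e_3$, the slack $\Delta=\alpha(d_0,C_0)-d_0^Tx$ is at least $1$, and (3) says that $x-Yd_0/\Delta\in C_k$. This point has the form $x+tv$ with $|t|\le11\epsilon$. Since $|s+t|\le2$, concavity and Taylor's formula give
$$0\le f(s+t)\le f(s)+tf'(s)\le f(s+t)+\frac{121\,\epsilon^{3/2}}{4N}\le(1+\gamma)f(s+t).$$
Hence $x+tv\in R_k\subset C_k$. So $x\in C_{k+1}$ in both models, and the induction is complete.

If $k\le N\epsilon^{-3/2}/300$, then $k\gamma<\ln2$ and $\beta_k>3\epsilon$. The point $(0,\sqrt\epsilon,\beta_kf(0))\in C_k$ then has $y>2\epsilon$. By Lemma 5.1, it lies outside c.hull$(F(\epsilon))$. ∎

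## 6 Concluding Discussions.

(A) Some constraints need not be counted in $m$. Suppose that, besides $p_1,\dots,p_m$, the system contains any number of linear inequalities or, in the Rank-2-SDP Model, any number of convex quadratic inequalities. These all hold on $C_1$, so the inequality $\max_{i\le m}p_i\ge\epsilon/2$ on $K$ in Lemma 4.3 is unchanged. By convexity, the additional functions are at most $\epsilon/2$ at the combinations used at the end of the proof of Theorem 4.4. The theorem therefore remains valid with $m$ and $\nu_{\rm nl}$ computed from $p_1,\dots,p_m$ alone.

(B) Theorems 4.4 and 5.2 determine the power of $1/\epsilon$ for finite systems, but not the other factors. The lower bound has no logarithm and is linear in $m$, whereas the upper bound contains $m^{n+1}(\ln\kappa)^{n+2}$. We have not estimated $c_n$, which comes from (K1) and a compactness argument. As in [5], the bounds count iterations of the conceptual methods, each of which uses all supporting inequalities of $C_k$.
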